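# A short proof of $L_2$ consistency for distribution-free shrinkage of the mean vector

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main result of Asimit, Chen & Lassance (2026), the high-dimensional $L_2$ consistency of four bona-fide shrinkage estimators of a mean vector. Each estimator minimizes a plug-in mean squared error whose bias term is its squared distance to the sample mean. Comparing this minimum with the value at zero shrinkage gives all four consistency theorems at once. For $T\ge2$ i.i.d. observations in dimension $N$ with finite covariance matrix $\boldsymbol\Sigma$, every error in these theorems is at most $9\,\mathrm{tr}(\boldsymbol\Sigma)/(TN)$. Consistency therefore holds whenever this quantity vanishes, with no condition on fourth moments, on the mean vector, or on $N/T$. The order of the bound is sharp for the distance to the oracle and for the excess mean squared error.

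**Keywords:** basic inequality, bona-fide estimator, finite-sample bound, mean-vector estimation, shrinkage estimation.

**JEL classification:** C13, C14, C55.

## 1 Introduction

Shrinkage estimators are often built in two stages. One first derives an oracle intensity that minimizes the mean squared error (MSE), and then replaces its unknown ingredients with sample quantities. The resulting bona-fide estimator is usually justified by showing that each ingredient is estimated consistently, as Ledoit & Wolf (2004) do for covariance matrices. This route calls for higher moments, and it needs care because the intensity is a ratio whose denominator may approach zero.

Our aim is to avoid this route for the four mean-vector estimators of Asimit, Chen & Lassance (2026), hereafter ACL. Their main result consists of one theorem per estimator (their Theorems 2, 3, 5, and 6). Each theorem states that the bona-fide estimator approaches its oracle in $L_2$, that their MSEs agree in the limit, and that the plug-in MSE is consistent. The proofs, which are the only ones we know, use five lemmas and about a hundred numbered displays. They compute variances of quadratic statistics, adapt a ratio lemma of Ledoit & Wolf (2004), and treat the estimators in turn.

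Plug-in shrinkage of a scalar mean goes back at least to Thompson (1968). Efron & Morris (1971) limit the risk of a shrinkage rule by keeping it near the unbiased estimator. Beran & Dümbgen (1998) minimize an estimated risk over linear shrinkage rules in orthogonal coordinates, and de Chaisemartin & D'Haultfœuille (2020) combine two scalar estimators by minimizing an estimated MSE. The earlier result closest to our argument is due to Oberst et al. (2023). They show that a plug-in combination of an unbiased and a possibly biased scalar estimator has a worst-case MSE within a bounded multiple of that of the unbiased one. Muandet et al. (2016) and Utpala & Sriperumbudur (2022) study the first of ACL's estimators in Hilbert spaces, and obtain oracle bounds for a fixed distribution under stronger moment conditions.

In this context, our proof rests on one observation. The plug-in MSE of a linear rule treats the sample mean $\overline{\mathbf X}$ as the true mean, so its bias term is the squared distance from the rule to $\overline{\mathbf X}$. Each bona-fide estimator $\hat{\boldsymbol\mu}$ minimizes the plug-in MSE over a family that contains $\overline{\mathbf X}$. Therefore,

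$$
\|\hat{\boldsymbol\mu}-\overline{\mathbf X}\|^2\le\widehat{\mathrm{MSE}}(\hat{\boldsymbol\mu})\le\widehat{\mathrm{MSE}}(\overline{\mathbf X}).
$$

The right-hand side is unbiased for the MSE of $\overline{\mathbf X}$, which vanishes under ACL's assumptions, and the triangle inequality finishes the proof. Comparing a minimizer with a feasible point is the standard "basic inequality" of penalized least squares; see van de Geer (2000). Our contribution is to see that it yields all of ACL's consistency results.

This approach has three advantages. First, it is one argument for all four estimators, and it involves no variance of a quadratic statistic and no convergence of ratios. Second, it needs only i.i.d. observations whose average variance is $o(T)$, where $T$ is the sample size. In particular, it removes the side conditions in ACL's Theorem 6 iii). Third, it gives finite-sample bounds, two of which we show to be of the right order.

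Section 2 sets up the problem. Section 3 states the oracle and consistency results, and Section 4 gives the lower bound. Section 5 concludes. All proofs are in the supplementary material at the end and rely on no result from the papers cited.

## 2 Presentation of the problem

We fix the notation and assumptions, and then write the four estimators in a common form.

### 2.1 Notation

The dimension $N$ and the sampling distribution may vary with $T$, and we leave this dependence implicit. As in ACL, the norm on $\mathbb R^N$ is standardized: $\|\mathbf a\|^2:=\mathbf a'\mathbf a/N$. For a random vector $\mathbf Z$, let $\|\mathbf Z\|_{L_2}:=(\mathbb E\|\mathbf Z\|^2)^{1/2}$. An estimator $\hat{\boldsymbol\mu}$ of $\boldsymbol\mu$ has $\mathrm{MSE}(\hat{\boldsymbol\mu}):=\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_{L_2}^2$.

We write $\mathbf I$ for the identity matrix, $\mathbf e_k$ for its $k$th column, and $\mathbf 1$ for the vector of ones. The matrix $\mathbf J:=\mathbf 1\mathbf 1'/N$ replaces each entry of a vector with the grand mean.

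### 2.2 Assumptions

**Assumption 1** *The observations $\mathbf X_1,\dots,\mathbf X_T\in\mathbb R^N$, $T\ge2$, are i.i.d. with mean $\boldsymbol\mu$ and finite covariance matrix $\boldsymbol\Sigma$.*

The sample moments

$$
\overline{\mathbf X}:=\frac1T\sum_{i=1}^T\mathbf X_i,\qquad \mathbf S:=\frac1{T-1}\sum_{i=1}^T(\mathbf X_i-\overline{\mathbf X})(\mathbf X_i-\overline{\mathbf X})'
$$

are then unbiased for $\boldsymbol\mu$ and $\boldsymbol\Sigma$, and $\overline{\mathbf X}$ has covariance matrix $\boldsymbol\Sigma/T$. Setting $v:=\mathrm{tr}(\boldsymbol\Sigma)/(TN)$ and $\hat v:=\mathrm{tr}(\mathbf S)/(TN)$, we have

$$
\mathrm{MSE}(\overline{\mathbf X})=v=\mathbb E[\hat v].\tag{1}
$$

**Assumption 2** *As $T\to\infty$, $v\to0$.*

ACL's assumptions imply ours. They take i.i.d. observations with $\mathbb E[(X_{1k}-\mu_k)^2(X_{1l}-\mu_l)^2]\le M$ uniformly in $k$, $l$, and $T$. Choosing $k=l$ gives $\Sigma_{kk}\le\sqrt M$ by Jensen's inequality, and thus $v\le\sqrt M/T$. They also require bounded means, $N/T=O(1)$, and a positive-definite $\boldsymbol\Sigma$. We need none of these three conditions for consistency.

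### 2.3 Shrinkage estimators

Let $\mathbf P_1,\dots,\mathbf P_m$ be nonrandom orthogonal projection matrices with $\mathbf P_j\mathbf P_l=\mathbf 0$ for $j\ne l$. For intensities $\boldsymbol\alpha\in\mathbb R^m$, define

$$
\hat{\boldsymbol\mu}(\boldsymbol\alpha):=\mathbf A_{\boldsymbol\alpha}\overline{\mathbf X},\qquad \mathbf A_{\boldsymbol\alpha}:=\mathbf I-\sum_{j=1}^m\alpha_j\mathbf P_j .
$$

For nonrandom $\boldsymbol\alpha$, the bias-variance decomposition shows that the MSE of $\hat{\boldsymbol\mu}(\boldsymbol\alpha)$ equals

$$
R(\boldsymbol\alpha):=\|\mathbf A_{\boldsymbol\alpha}\boldsymbol\mu-\boldsymbol\mu\|^2+\frac{\mathrm{tr}(\mathbf A_{\boldsymbol\alpha}\boldsymbol\Sigma\mathbf A_{\boldsymbol\alpha}')}{TN}.\tag{2}
$$

ACL's estimate $\widehat{\mathrm{MSE}}$ substitutes $(\overline{\mathbf X},\mathbf S)$ for $(\boldsymbol\mu,\boldsymbol\Sigma)$, which gives

$$
\hat R(\boldsymbol\alpha):=\|\hat{\boldsymbol\mu}(\boldsymbol\alpha)-\overline{\mathbf X}\|^2+\frac{\mathrm{tr}(\mathbf A_{\boldsymbol\alpha}\mathbf S\mathbf A_{\boldsymbol\alpha}')}{TN}.\tag{3}
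$$

Let $v_j:=\mathrm{tr}(\mathbf P_j\boldsymbol\Sigma)/(TN)$ and $s_j:=\|\mathbf P_j\boldsymbol\mu\|^2$, and obtain $\hat v_j$ and $\hat s_j$ by the same substitution. All four are nonnegative. The *oracle* and *bona-fide* intensities are

$$
\alpha_j^\star:=\frac{v_j}{v_j+s_j},\qquad \hat\alpha_j:=\frac{\hat v_j}{\hat v_j+\hat s_j},\tag{4}
$$

with $0/0:=0$. Table 1 shows that ACL's four estimators are of this form. It uses their quantities

$$
d_1:=v,\qquad d_2:=\frac{\mathbf 1'\boldsymbol\Sigma\mathbf 1}{TN^2},\qquad d_3:=\|\boldsymbol\mu\|^2-d_4,\qquad d_4:=\frac{(\mathbf 1'\boldsymbol\mu)^2}{N^2}.
$$

**Table 1: The four estimators in projection form**

| Name | Estimator | $\mathbf P_j$ | $\alpha_j$ | $(v_j,s_j)$ |
|---|---|---|---|---|
| St-MSh | $c\overline{\mathbf X}$ | $\mathbf I$ | $1-c$ | $(v,\ \boldsymbol\mu'\boldsymbol\mu/N)$ |
| D-MSh | $\mathrm{diag}(\mathbf c)\overline{\mathbf X}$ | $\mathbf e_j\mathbf e_j'$, $j\le N$ | $1-c_j$ | $(\Sigma_{jj}/(TN),\ \mu_j^2/N)$ |
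| O-LSh | $(1-\delta)\overline{\mathbf X}+\delta\mathbf J\overline{\mathbf X}$ | $\mathbf I-\mathbf J$ | $\delta$ | $(d_1-d_2,\ d_3)$ |
| T-LSh | $(1-\delta)\overline{\mathbf X}+\delta\xi\mathbf J\overline{\mathbf X}$ | $\mathbf I-\mathbf J$ and $\mathbf J$ | $\delta$ and $\delta(1-\xi)$ | $(d_1-d_2,\ d_3)$ and $(d_2,\ d_4)$ |

In the original parameters, the oracle intensities in (4) read

$$
c^\star=\frac{\|\boldsymbol\mu\|^2}{\|\boldsymbol\mu\|^2+v},\quad c_j^\star=\frac{\mu_j^2}{\mu_j^2+\Sigma_{jj}/T},\quad \delta^\star=\frac{d_1-d_2}{d_1-d_2+d_3},\quad \xi^\star=1-\frac{d_2/\delta^\star}{d_2+d_4}.\tag{5}
$$

These are ACL's equations (8), (10), (25), and (27). In the same way, $\hat{\boldsymbol\alpha}$ gives their bona-fide parameters (13), (14), and (30). Their formulas can involve a division by zero on degenerate samples. Definition (4) covers those samples too, and agrees with their formulas on all others.

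## 3 Shrinkage toward zero and toward the grand sample mean

We begin with the oracle estimators.

**Theorem 1** *Let Assumption 1 hold, let $\boldsymbol\Sigma$ be positive definite, and let every $\mathbf P_j$ be nonzero (for O-LSh and T-LSh, this means $N\ge2$).*

*i) The unique minimizer of $R$ is $\boldsymbol\alpha^\star\in(0,1]^m$, and*

$$
R(\boldsymbol\alpha^\star)=v-\sum_{j=1}^m\alpha_j^\star v_j<v.\tag{6}
$$

*For the estimators in Table 1, the parameters in (5) are the unique optimal ones.*

*ii) The oracle MSE of D-MSh is at most that of St-MSh, with equality if and only if $\mu_j^2/\Sigma_{jj}$ does not depend on $j$.*

*iii) The oracle MSE of T-LSh is smaller than that of O-LSh by $d_2^2/(d_2+d_4)>0$.*

With the entries of Table 1, this recovers ACL's Theorems 1 and 4. We now state the main result.

**Theorem 2** *Let Assumption 1 hold. For any projections as in Section 2.3, and in particular for St-MSh, D-MSh, O-LSh, and T-LSh, the following bounds hold.*

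*i) Distance between the bona-fide and oracle estimators:*

$$
\mathbb E\big[\|\hat{\boldsymbol\mu}(\hat{\boldsymbol\alpha})-\hat{\boldsymbol\mu}(\boldsymbol\alpha^\star)\|^2\big]\le9v.\tag{7}
$$

*ii) Difference between their MSEs:*

$$
\big|\mathrm{MSE}(\hat{\boldsymbol\mu}(\hat{\boldsymbol\alpha}))-\mathrm{MSE}(\hat{\boldsymbol\mu}(\boldsymbol\alpha^\star))\big|\le4v.\tag{8}
$$

*iii) Error of the plug-in estimate $\widehat{\mathrm{MSE}}(\hat{\boldsymbol\mu}(\hat{\boldsymbol\alpha}))=\hat R(\hat{\boldsymbol\alpha})$:*

$$
\mathbb E\Big[\big|\widehat{\mathrm{MSE}}(\hat{\boldsymbol\mu}(\hat{\boldsymbol\alpha}))-\mathrm{MSE}(\hat{\boldsymbol\mu}(\boldsymbol\alpha^\star))\big|\Big]\le2v.\tag{9}
$$

*If Assumption 2 also holds, all three left-hand sides tend to zero as $T\to\infty$.*

Applied to the four rows of Table 1, Theorem 2 gives every part of ACL's Theorems 2, 3, 5, and 6. Under their assumptions, it adds the rate $O(1/T)$. It also covers the $t$-distribution with three degrees of freedom, which ACL use in simulations but which violates their fourth-moment condition.

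For T-LSh, ACL prove part iii) only when $d_3$ and $d_4$ are within constant multiples of each other or when $d_3+d_4\to0$. Both conditions fail for $\boldsymbol\mu=\mathbf 1$, where $d_3=0$ and $d_4=1$. Bound (9) requires neither.

## 4 Sharpness of the rate

One may ask whether a finer analysis would replace $O(v)$ with $o(v)$ in (7) and (8). Theorem 3 shows that this is impossible in general.

**Theorem 3** *Let the assumptions of Theorem 1 hold, and suppose that $\mathbf P_j\boldsymbol\mu=\mathbf 0$ for all $j$. Then*

$$
\mathrm{MSE}(\hat{\boldsymbol\mu}(\hat{\boldsymbol\alpha}))-\mathrm{MSE}(\hat{\boldsymbol\mu}(\boldsymbol\alpha^\star))=\mathbb E\big[\|\hat{\boldsymbol\mu}(\hat{\boldsymbol\alpha})-\hat{\boldsymbol\mu}(\boldsymbol\alpha^\star)\|^2\big]\ge\frac14\sum_{j=1}^m v_j.\tag{10}
$$

For St-MSh, D-MSh, and T-LSh, the hypothesis means $\boldsymbol\mu=\mathbf 0$, and the lower bound is $v/4$. For O-LSh, it means that all entries of $\boldsymbol\mu$ are equal. The lower bound is then $(d_1-d_2)/4$, which is at least $v/8$ when $\boldsymbol\Sigma$ is diagonal.

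Thus, as bounds valid for every $\boldsymbol\mu$ and $\boldsymbol\Sigma$, (7) and (8) have the right order in $v$, even for normal data. We have not optimized the constants. Faster rates, such as the excess risks $O(T^{-3/2})$ in Muandet et al. (2016) and $O(T^{-2})$ in Utpala & Sriperumbudur (2022), require the mean to differ from the shrinkage target.

## 5 Conclusion & Discussion

For i.i.d. observations whose average variance is $o(T)$, the consistency of ACL's four estimators follows from comparing each of them with zero shrinkage. The projection structure serves only to verify that the oracle minimizes the MSE and that the bona-fide estimator minimizes the plug-in MSE.

The proof also shows what this notion of consistency measures. In the standardized norm, the sample mean is itself consistent, and it lies within $2\sqrt v$ of each oracle in $L_2$. The limits in Theorem 2 therefore do not show that a bona-fide estimator improves on the sample mean. That question concerns the MSE on the scale of $v$, and on this scale Theorem 3 shows that the bona-fide and oracle estimators can remain apart.

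---

# Supplementary Material

Section A completes a square, and Section B proves the theorems. The proof of the main result consists of Sections A and B.2.

## A Useful Lemma

### A.1 Lemma statement

**Lemma 1** *Let Assumption 1 hold. For all $\boldsymbol\alpha\in\mathbb R^m$,*

$$
R(\boldsymbol\alpha)=v-\sum_{j=1}^m\alpha_j^\star v_j+\sum_{j=1}^m(v_j+s_j)(\alpha_j-\alpha_j^\star)^2.\tag{A1}
$$

*For every sample, the same identity holds with $(\hat R,\hat v,\hat v_j,\hat s_j,\hat\alpha_j)$ in place of $(R,v,v_j,s_j,\alpha_j^\star)$. Hence $\boldsymbol\alpha^\star$ minimizes $R$ and $\hat{\boldsymbol\alpha}$ minimizes $\hat R$.*

### A.2 Proof of Lemma 1

Since the projections are mutually orthogonal,

$$
\|\mathbf A_{\boldsymbol\alpha}\boldsymbol\mu-\boldsymbol\mu\|^2=\sum_j\alpha_j^2s_j,\qquad \mathbf A_{\boldsymbol\alpha}'\mathbf A_{\boldsymbol\alpha}=\mathbf I+\sum_j(\alpha_j^2-2\alpha_j)\mathbf P_j .
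$$

Thus (2) becomes $R(\boldsymbol\alpha)=v+\sum_j\big[(v_j+s_j)\alpha_j^2-2v_j\alpha_j\big]$. We have $(v_j+s_j)\alpha_j^\star=v_j$, including when $v_j=s_j=0$, so completing the square gives (A1). The calculation is valid for any vector and any positive semidefinite matrix in place of $(\boldsymbol\mu,\boldsymbol\Sigma)$, and in particular for $(\overline{\mathbf X},\mathbf S)$. ∎

## B Proofs of Theorems

### B.1 Proof of Theorem 1

**Part i).** The hypotheses give $v_j>0$ for all $j$. Hence $\alpha_j^\star\in(0,1]$, and (A1) yields uniqueness and (6). By Table 1, $\boldsymbol\alpha^\star$ corresponds to exactly one value of the original parameters. For T-LSh, this uses $\delta^\star=\alpha_1^\star>0$.

**Part ii).** The St-MSh family consists of the D-MSh estimators with equal intensities. By uniqueness, the two minima coincide exactly when the $c_j^\star$ in (5) are all equal, that is, when $\mu_j^2/\Sigma_{jj}$ is constant in $j$.

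**Part iii).** Passing from O-LSh to T-LSh adds the term $\alpha_2^\star v_2=d_2^2/(d_2+d_4)>0$ to the sum in (6). ∎

### B.2 Proof of Theorem 2

The trace term in (3) is nonnegative, and $\hat{\boldsymbol\alpha}$ minimizes $\hat R$ by Lemma 1. Therefore, for every sample,

$$
\|\hat{\boldsymbol\mu}(\hat{\boldsymbol\alpha})-\overline{\mathbf X}\|^2\le\hat R(\hat{\boldsymbol\alpha})\le\hat R(\mathbf 0)=\hat v.\tag{A2}
$$

Taking expectations and using (1), we obtain

$$
\|\hat{\boldsymbol\mu}(\hat{\boldsymbol\alpha})-\boldsymbol\mu\|_{L_2}\le\|\hat{\boldsymbol\mu}(\hat{\boldsymbol\alpha})-\overline{\mathbf X}\|_{L_2}+\|\overline{\mathbf X}-\boldsymbol\mu\|_{L_2}\le2\sqrt v.\tag{A3}
$$

Since $\boldsymbol\alpha^\star$ minimizes $R$, we also have

$$
\|\hat{\boldsymbol\mu}(\boldsymbol\alpha^\star)-\boldsymbol\mu\|_{L_2}^2=R(\boldsymbol\alpha^\star)\le R(\mathbf 0)=v.\tag{A4}
$$

**Part i).** By (A3), (A4), and the triangle inequality, $\|\hat{\boldsymbol\mu}(\hat{\boldsymbol\alpha})-\hat{\boldsymbol\mu}(\boldsymbol\alpha^\star)\|_{L_2}\le3\sqrt v$.

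**Part ii).** By (A3) and (A4), both MSEs lie in $[0,4v]$.

**Part iii).** By (A2) and (A4), $|\hat R(\hat{\boldsymbol\alpha})-R(\boldsymbol\alpha^\star)|\le\hat v+v$, which has expectation $2v$.

Under Assumption 2, the three bounds tend to zero. ∎

### B.3 Proof of Theorem 3

Here $s_j=0<v_j$, so $\alpha_j^\star=1$ for all $j$. Consequently,

$$
\hat{\boldsymbol\mu}(\hat{\boldsymbol\alpha})-\hat{\boldsymbol\mu}(\boldsymbol\alpha^\star)=\sum_j(1-\hat\alpha_j)\mathbf P_j\overline{\mathbf X},\qquad \hat{\boldsymbol\mu}(\boldsymbol\alpha^\star)-\boldsymbol\mu=\Big(\mathbf I-\sum_j\mathbf P_j\Big)(\overline{\mathbf X}-\boldsymbol\mu).
$$

These two vectors are orthogonal for every sample, which proves the equality in (10).

The first vector has squared norm $\sum_j(1-\hat\alpha_j)^2\hat s_j$. For $x,y\ge0$,

$$
4x^3-(2x-y)(x+y)^2=(x-y)^2(2x+y)\ge0 .
$$

Taking $(x,y)=(\hat s_j,\hat v_j)$ gives, whenever $\hat s_j+\hat v_j>0$,

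$$
(1-\hat\alpha_j)^2\hat s_j=\frac{\hat s_j^3}{(\hat s_j+\hat v_j)^2}\ge\frac{2\hat s_j-\hat v_j}{4}.\tag{A5}
$$

If $\hat s_j+\hat v_j=0$, the two outer expressions in (A5) are both zero. Finally, $\mathbb E[\hat s_j]=s_j+v_j=v_j$ and $\mathbb E[\hat v_j]=v_j$. Taking expectations in (A5) and summing over $j$ proves the inequality in (10). ∎
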